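# Almost Global Collision-Free Control of Well-Spaced Planar Formations without Communication for Higher-Order and Nonholonomic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a distributed law that takes a planar team to a prescribed formation without collisions and, from almost every initial state, without gridlock. The agents exchange no messages and share no reference direction. They measure relative positions over a fixed undirected graph that admits a symmetric barycentric-coordinate-based (BCB) gain matrix, and they detect all agents within a short range. The spacing of the formation must exceed an explicit bound, which every shape meets at a large enough scale. Under this bound, every gridlock is a strict saddle of the potential that the agents descend. We deduce exponential convergence in shape and size for three classes of agents: saturated and perturbed single integrators, integrator chains that also measure derivatives, and unicycles and cars that keep steering. The wheeled agents may have either a speed limit or an unknown first-order drive lag. With a timer on two agents, the spacing bound can be dropped. Any collision-free formation is then reached from almost every initial state below a prescribed energy level, and from almost every initial state if the agents are single integrators without a speed limit.

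**Index Terms**—Multi-agent systems, formation control, distributed collision avoidance, gridlock, nonholonomic agents.

## I. Introduction

A team of robots that assembles into a formation has to reach the right shape and keep its members apart on the way. The two tasks interfere: robots that block one another can stop in a wrong configuration, called a gridlock. Gridlock is hardest to exclude when the robots cannot communicate and have no common frame, since no robot then knows where it will end up.

Fathian, Safaoui, Summers and Gans [1] showed that a single symmetric BCB gain matrix brings single integrators, higher-order agents, unicycles and cars to a desired shape under these restrictions. Their convergence theorems ignore collisions and leave the size of the formation free. They also give a collision avoidance rule, but it forfeits convergence, and they report knowing no distributed, communication-free rule that retains it. Global control of the size for higher-order agents is left open as well.

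In this work we strengthen the fixed-graph convergence theorems of [1] so that safety, convergence and control of the size hold together. We keep the gain matrix and add a short-range barrier and one spring. The analysis rests on the following observation. In a large formation, a cluster of agents that block one another is strongly compressed, and a strongly compressed cluster loses energy by rotating rigidly about its centroid.

### A. Related Work and Contributions

BCB control is due to Lin et al. [2], who also proposed fixing the size through the distance between two agents. The extension to wheeled agents in [1] builds on [3]. Lusk et al. [4] treat the gridlocks of the avoidance rule of [1] by a task assignment that uses communication. Without the assignment, they report indefinite gridlock in 33–50% of their trials. Safety filters based on barrier certificates [5] can also deadlock [6].

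Navigation functions [7] combine safety with almost global convergence by making every undesired critical point a saddle, and we follow this principle. For one robot among convex obstacles, Paternain et al. [8] obtain the saddle property from a condition relating the geometry to the condition number of the potential. Our spacing bound is of the same kind. The decentralized navigation functions of [9] and [10] use, respectively, desired displacements in a common orientation and individual destinations. Neither is available here.

The closest recent results without a common orientation concern single integrators. Mehdifar et al. [11] treat triangulated leader–follower graphs without communication and prevent collisions between graph neighbors. Zhao, Wu and García de Marina [12] obtain almost global convergence on any connected graph by exchanging scalars, with no protection against collisions. Bautista Villar et al. [13] also exchange scalars and keep neighbors in a tree apart. These works admit graphs that ours does not, but they do not separate agents that are not neighbors.

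For a fixed graph with a gain matrix as in [1], our contributions are the following.

- A memoryless law keeps **every** pair of single integrators farther apart than a given radius. Under the spacing bound (4), it reaches the prescribed shape and size exponentially from almost every collision-free state (Theorem 1).
- The same holds, under (4), for integrator chains that measure derivatives (Theorem 2) and for mixed teams containing persistently steering unicycles and cars (Theorem 3).
- A timer on two agents removes (4) for initial states below any prescribed energy level. For single integrators without a speed limit, no energy bound is needed (Theorem 4).
- Every avoidance rule of the type used in [1] fails on an open set of initial states, already for three agents. A nonempty exceptional set is unavoidable for continuous stabilizing laws (Propositions 1 and 2).

### B. Paper Organization

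Section II states the assumptions. Section III treats single integrators and contains the two main tools, an instability lemma for gridlocks and a convergence lemma. Sections IV and V apply them to higher-order and wheeled agents. Section VI covers tightly spaced formations and the two obstructions.

## II. Notation and Assumptions

We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. The positions of $n\ge3$ agents form a vector $q\in\mathbb C^n$, and $d_{ij}:=|q_i-q_j|$. Gradients and Hessians refer to the real inner product $\langle x,y\rangle:=\operatorname{Re}(x^{\mathsf H}y)$. The letters $c,C$ denote positive constants that may change from line to line.

Given a safety distance $r>0$ and a desired formation $q^*$, define the collision-free set and the target set by

$$
\mathcal F:=\{q: d_{ij}>r\ \text{ for all } i\ne j\},\qquad
\mathcal T:=\{e^{\iota\alpha}q^*+p\mathbf 1:\alpha\in\mathbb R,\ p\in\mathbb C\}.
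$$

**Assumption 1.** The sensing graph is fixed and undirected, with neighbor sets $\mathcal N_i$. There is a matrix $A\in\mathbb C^{n\times n}$, with $A_{ij}=0$ for distinct non-neighbors $i,j$, such that $L:=-A$ is Hermitian positive semidefinite and $\ker L=\operatorname{span}_{\mathbb C}\{\mathbf 1,q^*\}$.

This is the complex form of the symmetric gain matrix that [1] computes by semidefinite programming for universally rigid graphs.

**Assumption 2.** Each agent measures the relative positions of its neighbors and of all agents closer than a range $d_c$, where

$$
r<d_c<\delta:=\min_{i\ne j}|q_i^*-q_j^*|.
$$

The local frames have the same handedness and arbitrary orientations.

The avoidance rule of [1] uses the same measurements. Nearby agents that are not neighbors need not be identified. Both assumptions are in force throughout.

Label the agents so that 1 and 2 are neighbors, put $D:=|q_1^*-q_2^*|$, and fix a gain $k>0$. Define the Hermitian matrix $K$ by

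$$
\langle x,Kx\rangle=\langle x,Lx\rangle+k|x_1-x_2|^2 .
$$

Since $q_1^*\neq q_2^*$, its kernel is $\mathbb C\mathbf 1$. Let $\lambda$ and $\Lambda$ be its smallest and largest positive eigenvalues, and let $\kappa:=\Lambda/\lambda$.

## III. Collision-Free Formation Control for Single-Integrator Dynamics

### A. Control Strategy

Fix $\beta>0$, and let $m=1$ except for the agents of Section IV, where $m$ is their order. Define

$$
\psi(d):=\beta\,\frac{\max(d_c-d,0)^{m+2}}{d-r},\qquad \Psi(q):=\sum_{i<j}\psi(d_{ij}),
$$

$$
V_0(q):=\tfrac12\langle q,Lq\rangle+\tfrac k2(d_{12}-D)^2,\qquad V:=V_0+\Psi. \tag{1}
$$

The function $V$ is semialgebraic, translation invariant and $C^{m+1}$ on $\mathcal F$. The control vector is $u:=-\nabla V$, that is,

$$
u_i=\sum_{j\in\mathcal N_i}A_{ij}(q_j-q_i)+u_i^{\rm s}+F_i,\qquad
F_i:=\sum_{j\ne i}f_{ij}\frac{q_i-q_j}{d_{ij}}. \tag{2}
$$

Here $f_{ij}:=-\psi'(d_{ij})\ge0$ vanishes for $d_{ij}\ge d_c$. The spring term is $u_1^{\rm s}=-u_2^{\rm s}=k(1-D/d_{12})(q_2-q_1)$, and $u_i^{\rm s}=0$ for $i\ge3$. Rotating the measurements of agent $i$ rotates $u_i$ by the same angle, so (2) can be evaluated in local frames.

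We allow the command to be saturated, scaled and rotated:

$$
\dot q_i=\rho_i(t)\,e^{\iota\alpha_i(t)}\,\gamma_i(|u_i|)\,u_i. \tag{3}
$$

The unknown signals $\rho_i,\alpha_i$ are measurable functions of time. The values of $\rho_i$ lie in a compact subset of $(0,\infty)$, and $|\alpha_i|\le\bar\alpha<\pi/2$. The function $\gamma_i:[0,\infty)\to(0,\infty)$ is locally Lipschitz and equals 1 near zero. For example, $\gamma_i(x)=\min(1,u_{\max}/x)$ is a saturation.

We say that a closed loop **safely achieves the formation** if both of the following hold.

1. Every solution with $q(0)\in\mathcal F$ exists for all $t\ge0$ and satisfies $\inf_t d_{ij}(t)>r$ for all $i\ne j$.
2. For an open set of such initial states whose complement has Lebesgue measure zero, $q(t)$ converges exponentially to a point of $\mathcal T$.

The constant in front of the exponential may depend on the initial state.

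**Theorem 1.** *Suppose that*

$$
\delta\ \ge\ \kappa\,n^2\,\frac{d_c^2}{r}. \tag{4}
$$

*Then, for any fixed signals $\rho_i,\alpha_i$ as above, agents with dynamics (3) and control (2) safely achieve the formation.*

**Remark 1.** Enlarging $q^*$ changes neither $A$ nor $\kappa$. In [1] a formation is a shape of arbitrary positive size. For that problem, (4) excludes no shape with distinct points and only prescribes how large to choose $D$.

The proof of Theorem 1 follows four lemmas.

### B. Instability of Gridlocks

For $q\in\mathcal F$, let $y=y(q)$ be the point of $\mathcal T$ that has the same centroid as $q$ and satisfies $y_1-y_2=D(q_1-q_2)/d_{12}$. Put $\tilde q:=q-y$. The entries of $\tilde q$ sum to zero.

**Lemma 1.** *For $q,p\in\mathcal F$ and $y=y(q)$,*

$$
V_0(q)=\tfrac12\langle\tilde q,K\tilde q\rangle,\qquad
\nabla V_0(q)=K\tilde q,\qquad
V_0(p)\le\tfrac12\langle p-y,K(p-y)\rangle .
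$$

*Every sublevel set of $V$ is a compact subset of $\mathcal F$ modulo translations.*

*Proof.* The two identities follow from $Ly=0$ and $\tilde q_1-\tilde q_2=(d_{12}-D)(q_1-q_2)/d_{12}$. The inequality follows from $\big||p_1-p_2|-D\big|\le|(p_1-p_2)-(y_1-y_2)|$. On a sublevel set, $|\tilde q|^2\le2V/\lambda$ bounds the relative positions, and $\psi$ keeps the distances away from $r$. ∎

The *contact graph* of $q$ joins $i$ and $j$ when $d_{ij}<d_c$. A *cluster* is a connected component $\mathcal C$ of this graph with at least two agents. Let $P_{\mathcal C}$ be the orthogonal projection onto the vectors that are supported on $\mathcal C$ and have zero sum, and let $P:=\sum_{\mathcal C}P_{\mathcal C}$. The vector $w_{\mathcal C}:=P_{\mathcal C}q$ lists the positions in $\mathcal C$ relative to their centroid.

The barrier forces come in opposite pairs along the lines joining the agents. Hence $PF=F$, and with sums over unordered pairs in $\mathcal C$,

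$$
\langle w_{\mathcal C},F\rangle=\sum f_{ij}d_{ij},\qquad
\langle \iota w_{\mathcal C},F\rangle=0,\qquad
|P_{\mathcal C}F|\le\sqrt2\sum f_{ij}. \tag{5}
$$

**Lemma 2.** *Let $\mathcal C$ be a cluster of $\nu$ agents, and let $h_\nu:=\sqrt{\nu(\nu-1)/8}$. Then $|w_{\mathcal C}|\le h_\nu\sqrt\nu\,d_c$. If (4) holds, then*

$$
|P_{\mathcal C}\tilde q|>\max\Big\{\kappa|w_{\mathcal C}|,\ \frac{\sqrt2\,\kappa}{r}|w_{\mathcal C}|^2\Big\}. \tag{6}
$$

*Proof.* Order the agents of $\mathcal C$ so that every initial segment is connected in the contact graph. In the segment ending at the $j$th agent, the graph distances from that agent to the others, listed increasingly, are at most $1,2,\dots,j-1$. Therefore

$$
|w_{\mathcal C}|^2=\frac1\nu\sum_{i<j}d_{ij}^2
\le\frac{d_c^2}{\nu}\sum_{j=1}^{\nu}\sum_{l=1}^{j-1}l^2
=\frac{\nu(\nu^2-1)}{12}d_c^2\le h_\nu^2\,\nu\,d_c^2 .
$$

The open disks of radius $R=\delta/2$ centered at the points $y_i$, $i\in\mathcal C$, are disjoint. The second moment of their union about its centroid is $\pi R^2|P_{\mathcal C}y|^2+\nu\pi R^4/2$. Among sets of a given area, a disk has the least second moment, so this quantity is at least $\nu^2\pi R^4/2$. It follows that $|P_{\mathcal C}y|\ge h_\nu\delta$.

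By (4) and $h_\nu\le\nu/\sqrt8$,

$$
\kappa|w_{\mathcal C}|\le\frac{h_\nu\delta}{n^{3/2}}<\frac{h_\nu\delta}{2},\qquad
\frac{\sqrt2\,\kappa}{r}|w_{\mathcal C}|^2\le h_\nu\frac{\kappa\nu^2d_c^2}{2r}\le\frac{h_\nu\delta}{2}.
$$

Finally, $|P_{\mathcal C}\tilde q|\ge|P_{\mathcal C}y|-|w_{\mathcal C}|>h_\nu\delta/2$, which gives (6). ∎

**Lemma 3.** *Assume (4), and let $q\in\mathcal F\setminus\mathcal T$ be a critical point of $V$. Then*

*(i) $\nabla^2V(q)$ has a negative eigenvalue;*

*(ii) $d_{12}\ne D$.*

*Proof.* Criticality means $K\tilde q=F$. There is at least one cluster, since otherwise $F=0$, so $\tilde q=0$ and $q\in\mathcal T$.

(i) Suppose that the Hessian is positive semidefinite. Fix a cluster $\mathcal C$, write $w=w_{\mathcal C}$, and rotate the cluster about its centroid:

$$
q(\alpha):=q+(e^{\iota\alpha}-1)w.
$$

Only distances between $\mathcal C$ and its complement change. These are at least $d_c$ at $\alpha=0$, and $\psi$ vanishes to third order at $d_c$. Hence $\Psi(q(\alpha))=\Psi(q)+o(\alpha^2)$. Lemma 1 and (5) give

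$$
\begin{aligned}
V(q(\alpha))-V(q)
&\le\langle(e^{\iota\alpha}-1)w,F\rangle+\tfrac12|e^{\iota\alpha}-1|^2\langle w,Kw\rangle+o(\alpha^2)\\
&=(1-\cos\alpha)\Big(\langle w,Kw\rangle-\sum f_{ij}d_{ij}\Big)+o(\alpha^2).
\end{aligned}
$$

Since $q$ is critical, the left side equals $\tfrac12\alpha^2\langle\iota w,\nabla^2V(q)\,\iota w\rangle+o(\alpha^2)$. It follows that $r\sum f_{ij}\le\sum f_{ij}d_{ij}\le\Lambda|w|^2$. By (5) and (6),

$$
|P_{\mathcal C}F|\le\frac{\sqrt2\,\Lambda}{r}|w|^2<\lambda|P_{\mathcal C}\tilde q|.
$$

Squaring and summing over the clusters gives $|F|<\lambda|\tilde q|$. This contradicts $|F|=|K\tilde q|\ge\lambda|\tilde q|$.

(ii) Suppose that $d_{12}=D$. Then $K\tilde q=L\tilde q$, so $\langle y,K\tilde q\rangle=0$. Consequently

$$
\langle\tilde q,K\tilde q\rangle=\langle q,F\rangle=\langle Pq,F\rangle=\langle Pq,K\tilde q\rangle .
$$

The Cauchy–Schwarz inequality for $K$ yields $\lambda|\tilde q|^2\le\langle\tilde q,K\tilde q\rangle\le\Lambda|Pq|^2$. But (6) gives $|\tilde q|>\kappa|Pq|\ge\sqrt\kappa\,|Pq|$, a contradiction. ∎

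### C. Convergence Analysis

The next lemma covers all the agent models in this paper. Consider a state $X=(q,z,\theta)$, where $q\in\mathcal F$ and $z,\theta$ are real vectors, possibly absent. They will hold velocity variables and headings, respectively. For a positive definite matrix $\Pi$, define the energy

$$
E(X):=V(q)+\tfrac12z^\top\Pi z .
$$

By Lemma 1, its sublevel sets are compact once translations and $\theta$ are disregarded. Compactness is understood in this sense below. In particular, $\nabla E$ and $\nabla^2E$ are bounded on each sublevel set.

Let $\dot X=H(t,X)$ be measurable in $t$ and locally Lipschitz in $X$, uniformly in $t$. We call this system *admissible* if, for some $T>0$, it has the following properties.

- **(P1)** $\langle\nabla E,H\rangle\le0$, and $|H|\le C|\nabla E|$ on each sublevel set.
- **(P2)** For each sublevel set there is $c>0$ such that every solution starting in it, at any time $t_0\ge0$, satisfies
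$$
E(X(t_0))-E(X(t_0+T))\ge c\,|\nabla E(X(t_0))|^2 .
$$
- **(P3)** Near each critical point of $E$, we have $H(t,X)=-M(t,\theta)\nabla E(X)$, where $M$ is $C^1$ in $\theta$ and both $M$ and $\partial_\theta M$ are bounded.

Property (P1) implies $|\frac{d}{dt}\nabla E|\le C|\nabla E|$ on each sublevel set. By Grönwall's inequality,

$$
c\,|\nabla E(X(t_0))|\le|\nabla E(X(t))|\le C\,|\nabla E(X(t_0))|,\qquad t\in[t_0,t_0+T]. \tag{7}
$$

Thus, given (P1), the pointwise bound $\dot E\le-c|\nabla E|^2$ on sublevel sets is sufficient for (P2).

We use the Łojasiewicz inequality in the following form [14, Thm. 3.1]. If $E$ is $C^1$ and semialgebraic near a critical point $X_c$, then there are $\vartheta\in(0,1)$ and $C$ such that $|E-E(X_c)|^\vartheta\le C|\nabla E|$ near $X_c$. The finite-length argument below is standard [15], and the covering argument follows [16]. Since $H$ need not be periodic in time, we use a cone estimate in place of the center-stable manifold theorem.

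**Lemma 4.** *Let $E_*:=\lambda(\delta-d_c)^2/4$. An admissible system has the following properties.*

*(i) Every solution exists for all $t\ge0$, satisfies $\inf_td_{ij}>r$, and converges to a critical point of $E$.*

*(ii) There is $c\in(0,1)$ such that $E(X(t))<E_*$ implies $E(X(t+T))\le(1-c)E(X(t))$. Such a solution converges exponentially to a state with $q\in\mathcal T$ and $z=0$.*

*(iii) If (4) holds, the system safely achieves the formation.*

*Proof.* (i) The solution stays in a sublevel set, where $H$ is bounded and the distances are bounded away from $r$. This gives existence and safety.

Put $E_j:=E(X(jT))-\lim_tE(X(t))$ and $G_j:=|\nabla E(X(jT))|$. By (P2), $E_j-E_{j+1}\ge cG_j^2$, so $G_j\to0$. The limit points of $X(jT)$ therefore form a compact set of critical points at the limiting energy. Covering this set by finitely many Łojasiewicz neighborhoods gives $E_j^\vartheta\le CG_j$ for large $j$ and some $\vartheta\in(0,1)$. If $E_j>0$, concavity yields

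$$
E_j^{1-\vartheta}-E_{j+1}^{1-\vartheta}\ge(1-\vartheta)E_j^{-\vartheta}(E_j-E_{j+1})\ge cG_j .
$$

If $E_j=0$, then $G_j=0$. Hence $\sum G_j<\infty$. By (P1) and (7), the full trajectory $X(t)$ has finite length. It therefore converges, and its limit is critical.

(ii) If $E<E_*$, then

$$
|\tilde q_i-\tilde q_j|^2\le2|\tilde q|^2\le4V_0/\lambda<(\delta-d_c)^2,
$$

so all distances exceed $d_c$ and the barrier is inactive. By Lemma 1, $cE\le|\nabla E|^2\le CE$ on this set. The lower bound and (P2) give the contraction. The upper bound and (P1) show that $|\dot X|$ decays exponentially.

(iii) By (ii), the initial states whose solutions converge to a state with $q\in\mathcal T$, $z=0$ are those for which $E<E_*$ at some time. They form an open set. By (i), it remains to show that the initial states attracted to other critical points form a null set.

Let $X_c$ be such a critical point. Put $S:=\nabla^2E(X_c)$ and $Q(\xi):=\frac12\langle\xi,S\xi\rangle$. By Lemma 3(i), $S$ has an eigenvector $\xi^-$ with a negative eigenvalue. Write $\xi=\xi_0+\xi_1$ with $\xi_0\in\ker S$ and $\xi_1\perp\ker S$.

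*Linearization.* By (P3), $\partial_XH(t,X)\to-M(t,\theta_c)S$ as $X\to X_c$, uniformly in $t$. Let $\Phi$ be the transition matrix of $\dot\xi=-M(t,\theta_c)S\xi$ over $[t_0,t_0+T]$. If two solutions stay within distance $\varrho$ of $X_c$ on this interval, their difference $\Delta$ satisfies

$$
|\Delta(t_0+T)-\Phi\Delta(t_0)|\le o(1)\,|\Delta(t_0)|\qquad(\varrho\to0), \tag{8}
$$

uniformly in $t_0$. Apply (8) to the constant solution $X_c$ and the solution starting at $X_c+h\xi$. Inserting the result in (P2), dividing by $h^2$ and letting $h\to0$ gives the first of the inequalities

$$
Q(\Phi\xi)\le Q(\xi)-c_1|\xi_1|^2,\qquad|\Phi\xi-\xi|\le C|\xi_1| .
$$

The second holds because $\Phi$ is bounded and fixes $\ker S$ pointwise. The constants $c_1>0$ and $C$ do not depend on $t_0$.

*An expanding cone.* Set $\sigma:=c_1/\|S\|$, so that $\sigma|Q(\xi)|\le\frac12c_1|\xi_1|^2$. By the second inequality, there is $C_1>0$ with

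$$
|(\Phi\xi)_0|^2\le(1+\tfrac\sigma2)|\xi_0|^2+C_1|\xi_1|^2 .
$$

Put $\epsilon:=c_1/(4C_1)$ and $\hat Q(\xi):=Q(\xi)+\epsilon|\xi_0|^2$. Then

$$
\hat Q(\Phi\xi)-(1+\sigma)\hat Q(\xi)\le-\tfrac{c_1}{4}|\xi_1|^2-\tfrac{\epsilon\sigma}{2}|\xi_0|^2 .
$$

The right side is negative definite, so it absorbs the error in (8) for small $\varrho$. Thus there is a closed ball $B$ centered at $X_c$ such that any two solutions remaining in $B$ satisfy

$$
\hat Q(\Delta(t+T))\le(1+\sigma)\hat Q(\Delta(t)).
$$

If both remain in $B$ forever, then $\hat Q(\Delta)$ is never negative, since otherwise it would be unbounded below. In particular, their difference is never a nonzero multiple of $\xi^-$.

*Measure zero.* For $j\in\mathbb N$, let $W_j(B)$ be the set of states at time $j$ whose solutions stay in $B$ from then on. This set is closed and meets each line parallel to $\xi^-$ at most once. It is null by Fubini's theorem. The map $X(0)\mapsto X(j)$ is locally bi-Lipschitz, so the preimage of $W_j(B)$ is null as well. The interiors of countably many such balls cover all undesired critical points. Every initial state attracted to an undesired critical point lies in one of the countably many resulting preimages. ∎

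We can now prove the theorem.

*Proof of Theorem 1.* Take $X=q$ and $E=V$. On a sublevel set, each $\gamma_i(|u_i|)$ lies between two positive constants. Hence $|\dot q|\le C|u|$ and

$$
\dot V=-\sum_i\rho_i\cos(\alpha_i)\,\gamma_i(|u_i|)\,|u_i|^2\le-c|u|^2. \tag{9}
$$

This gives (P1) and (P2). Near a critical point all $\gamma_i$ equal 1, which gives (P3). Lemma 4(iii) applies. ∎

## IV. Collision-Free Formation Control for Agents with Higher-Order Dynamics

Suppose that every agent is a chain of $m\ge2$ integrators with input $q_i^{(m)}$. We assume that, in a nonrotating local frame, each agent measures the first $m-1$ derivatives of its own position and of the relative positions in Assumption 2. The two higher-order laws in [1, Sec. IV] each use one of these kinds of measurement.

Fix a monic Hurwitz polynomial $\chi$ of degree $m-1$. With $u_i$ given by (2), choose the input so that

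$$
\chi\!\left(\tfrac{d}{dt}\right)\big(\dot q_i-u_i(q)\big)=0. \tag{10}
$$

After the derivatives of $u_i$ are expanded by the chain rule, (10) expresses $q_i^{(m)}$ as a $C^1$ function of the measured quantities.

**Theorem 2.** *If (4) holds, integrator chains with the unsaturated control (10) safely achieve the formation. In particular, no collision occurs for any initial values of $\dot q,\dots,q^{(m-1)}$.*

*Proof.* Put $\eta:=\dot q-u(q)$ and $z:=(\eta,\dot\eta,\dots,\eta^{(m-2)})$, regarded as a real vector. Each $\eta^{(j)}$ equals $q^{(j+1)}$ minus a $C^1$ function of $q,\dots,q^{(j)}$. The map from the physical state to $(q,z)$ is therefore a triangular $C^1$ diffeomorphism, and it preserves open sets and null sets. In the new coordinates,

$$
\dot q=u+\eta,\qquad\dot z=Jz,
$$

with $J$ Hurwitz. Choose $\Pi\succ0$ with $J^\top\Pi+\Pi J=-2I$. Since $|\eta|\le|z|$,

$$
\dot E=-|u|^2-\langle u,\eta\rangle-|z|^2\le-\tfrac12|u|^2-\tfrac12|z|^2 .
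$$

The vector field is a constant matrix times $\nabla E=(-u,\Pi z)$. The system is thus admissible, and Lemma 4(iii) applies. ∎

## V. Collision-Free Formation Control for Agents with Unicycle and Car Dynamics

### A. Dynamics

Both vehicles are described by

$$
\dot q_i=v_i\,g_i,\qquad g_i:=e^{\iota(\theta_i+\varphi_i)},\qquad\dot\theta_i=\ell_i\,v_i\sin\varphi_i . \tag{11}
$$

For the front-wheel drive car of [1], $q_i$ is the center of the front axle, $\theta_i$ is the heading, $\varphi_i$ is the steering angle and $1/\ell_i$ is the wheelbase. For a unicycle, $\ell_i=0$, $\theta_i$ is the initial heading and $\varphi_i$ is the angle turned so far. Safety refers to the points $q_i$, so $r$ should account for the vehicle bodies.

### B. Control Strategy

As in [1], [3], the drive command is the projection $p_i:=\langle g_i,u_i\rangle$. Each vehicle responds to it in one of two ways:

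$$
v_i=\gamma_i(|p_i|)\,p_i, \tag{12}
$$

$$
\dot v_i=-a_iv_i+b_i\,p_i . \tag{13}
$$

In (12), $\gamma_i$ is as in (3), which includes a speed limit. Equation (13) is the actuator model of [1], with unknown constants $a_i,b_i>0$.

We replace the steering feedback of [1] by persistent steering, an idea used for unicycles in [17].

**Assumption 3.** Each $\varphi_i$ is a Lipschitz function of time that does not depend on the positions. There are $T,\mu>0$ such that $\max_I\varphi_i-\min_I\varphi_i\ge\mu$ on every interval $I\subset[0,\infty)$ of length $T$.

**Example 1.** A unicycle may use any constant nonzero turn rate. A car may use the steering rate $\bar\varphi\cos(\Omega_it)-\varphi_i$, with $\bar\varphi,\Omega_i>0$. If $|\varphi_i(0)|\le\bar\varphi$, this keeps $|\varphi_i|\le\bar\varphi$ and $|\dot\varphi_i|\le2\bar\varphi$. Assumption 3 also holds when either command passes through an unknown stable first-order lag with positive gain, since $\varphi_i$ then approaches a ramp or a nonconstant sinusoid. No synchronization is needed.

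**Theorem 3.** *Consider a team in which each agent is a single integrator (3), or a unicycle or car (11) with response (12) or (13). Fix steering signals that satisfy Assumption 3. If (4) holds, the team safely achieves the formation. Here the initial state consists of the positions, the angles $\theta_i$, and the speeds in (13).*

*Proof.* Let $z$ collect the speeds in (13), and set $E:=V+\sum v_i^2/(2b_i)$, with the sum over those agents. A vehicle contributes $-\gamma_i(|p_i|)p_i^2$ to $\dot E$ under (12), and $-(a_i/b_i)v_i^2$ under (13). Together with (9), this gives

$$
\dot E\le-c|\dot q|^2 \tag{14}
$$

on each sublevel set. The vector field is linear in $(u,z)$, apart from the factors $\gamma_i$, with coefficients that are bounded and smooth in $\theta$. The factors $\gamma_i$ are bounded on sublevel sets and equal 1 near critical points. Hence (P1) and (P3) hold.

To prove (P2), let $I=[t_0,t_0+T]$. We first claim that the two families

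$$
\{\cos\varphi_i,\ \sin\varphi_i\},\qquad
\Big\{1,\ \int_{t_0}^t\cos\varphi_i,\ \int_{t_0}^t\sin\varphi_i\Big\} \tag{15}
$$

have Gram matrices in $L^2(I)$ that are positive definite uniformly in $t_0$. After subtracting multiples of $2\pi$, the functions $\varphi_i(t_0+\cdot)$ have compact closure in $C[0,T]$ by the Arzelà–Ascoli theorem. The range of each function in this closure is an interval of length at least $\mu$, so its sine and cosine are linearly independent. Differentiation shows that the corresponding second family is independent too. The Gram matrices depend continuously on the function, and the claim follows by compactness.

Put $\varepsilon^2:=\int_I|\dot q|^2$. On the sublevel set, $u$ is bounded and $|\dot u|+|\dot\theta|\le C|\dot q|$. Therefore $u$ and $\theta$ vary by $O(\varepsilon)$ on $I$. With $\hat u_i:=e^{-\iota\theta_i(t_0)}u_i(t_0)$, we obtain

$$
p_i(t)=\langle e^{\iota\varphi_i(t)},\hat u_i\rangle+O(\varepsilon),\qquad t\in I .
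$$

There are three cases.

- For a single integrator, $|u_i|\le C|\dot q_i|$. Both the $L^2$ norm and the variation of $u_i$ on $I$ are $O(\varepsilon)$, so $|u_i(t_0)|\le C\varepsilon$.
- Under (12), $\|p_i\|_{L^2(I)}\le C\varepsilon$. The first family in (15) gives $|\hat u_i|\le C\varepsilon$.
- Under (13), integration gives
$$
v_i(t)+a_i\int_{t_0}^tv_i=v_i(t_0)+b_i\Big\langle\int_{t_0}^te^{\iota\varphi_i},\hat u_i\Big\rangle+O(\varepsilon).
$$
The left side has $L^2(I)$ norm $O(\varepsilon)$. The second family in (15) gives $|v_i(t_0)|+|\hat u_i|\le C\varepsilon$.

Thus $|\nabla E(X(t_0))|^2\le C\varepsilon^2$, and (14) yields (P2). Lemma 4(iii) completes the proof. ∎

**Remark 2.** A rear-wheel drive car with $|\varphi_i|<\pi/2$ reproduces (11)–(12) by driving its rear wheels at speed $v_i\cos\varphi_i$, so it is covered as well. In Theorem 3 the positions converge, but the steering motion does not stop.

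## VI. Extensions and Limitations

### A. Tightly Spaced Formations

A formation that violates (4) can be assembled at a larger size and then contracted. The difficulty is to decide, without communication, when to contract. Lemma 3(ii) supplies the test: at the large size, every gridlock is visible in the distance between agents 1 and 2.

For $s\ge1$, let $E^s$ be the energy for the formation $sq^*$, viewed as a function of the physical state. The corresponding control is obtained by replacing $D$ with $sD$, which affects only agents 1 and 2. Fix $s_0\ge1$ such that $s_0q^*$ satisfies (4).

> **Algorithm 1: Assemble and contract** (run by agents 1 and 2).
>
> **Input:** tolerance $\zeta$, waiting times $\tau,\tau'$, number of steps $N$.
>
> **Step 1:** Use $s=s_0$ until $|d_{12}-s_0D|\le\zeta$ has held for $\tau$ consecutive time units.
>
> **Step 2:** Repeat $N$ times: decrease $s$ by $(s_0-1)/N$, then wait for $\tau'$.
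>
> **Step 3:** Keep $s=1$.

The two agents observe the same distance. We assume that their timers run at the same rate, so they switch together without exchanging messages.

**Theorem 4.** *Consider a team as in Theorem 1, 2 or 3, but without condition (4).*

*(i) For every $E_0>0$ there are parameters $\zeta,\tau,\tau',N$ such that, under Algorithm 1, $q(t)$ converges exponentially to a point of $\mathcal T$ from almost every initial state with $E^{s_0}\le E_0$.*

*(ii) If all agents are single integrators (3) with $\gamma_i(x)=\max(1,x^2)$, a single choice of parameters gives this convergence from almost every $q(0)\in\mathcal F$.*

*In both cases, every solution with $q(0)\in\mathcal F$ satisfies $\inf_td_{ij}>r$.*

*Proof.* The admissibility proofs above did not use (4), so Lemma 4(i)–(ii) applies for every $s\ge1$. The level $E_*$ defined for $s=1$ is valid in Lemma 4(ii) for all these $s$. There are at most $N$ switches, so safety follows from Lemma 4(i).

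(i) By Lemma 3(ii), $d_{12}\ne s_0D$ on the compact set of critical points with $E_*/4\le E^{s_0}\le E_0$. Hence there are $\zeta,G>0$ such that $|\nabla E^{s_0}|\ge G$ on

$$
Z:=\{E_*/4\le E^{s_0}\le E_0,\ \ |d_{12}-s_0D|\le\zeta\}.
$$

By (P2), each interval of length $T$ spent in $Z$ lowers the energy by at least $cG^2$. Choose $\tau$ with $\lfloor\tau/T\rfloor cG^2>E_0$. Then $E^{s_0}<E_*/4$ when Step 1 ends, since otherwise the solution would have spent the preceding $\tau$ time units in $Z$. By Theorems 1–3 applied to $s_0q^*$, Step 1 does end for almost every initial state.

The energy $E^s$ is jointly continuous in $s$ and the physical state. The set of pairs with $s\in[1,s_0]$ and $E^s\le E_*/4$ is compact. For large $N$, one decrement of $s$ therefore raises an energy of at most $E_*/4$ to at most $E_*/2$. By Lemma 4(ii), there is a time $\tau'$ that restores the bound $E_*/4$ for each of the $N$ values of $s$. Induction gives $E^1\le E_*/4$ at the end of Step 2, and Lemma 4(ii) finishes the argument.

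(ii) We first show that, for some constant $C_2$,

$$
V\le C_2(1+|u|^2)\qquad\text{on }\mathcal F. \tag{16}
$$

The first bound of Lemma 2 shows that $|Pq|\le C$. Also $|Py|\le C$, since $y$ is congruent to $q^*$. Hence $|P\tilde q|\le C$. Using $K\tilde q=F-u$ and $(I-P)F=0$, we obtain

$$
\lambda|\tilde q|^2\le\langle\tilde q,K\tilde q\rangle=-\langle(I-P)\tilde q,u\rangle+\langle P\tilde q,K\tilde q\rangle\le|\tilde q|\,(|u|+C).
$$

Thus $|\tilde q|$ and $|F|$ are at most $C(1+|u|)$. Direct differentiation shows that $\psi\le(d_c-r)|\psi'|$. By (5),

$$
\Psi\le C\sum_{i<j}f_{ij}\le C\langle Pq,F\rangle\le C(1+|u|).
$$

Together with Lemma 1, this proves (16).

Put $E_0:=2C_2$. Since $\gamma_i(x)\ge x^2$, the identity in (9) gives $\dot V\le-c|u|^4$ on all of $\mathcal F$. By (16), $\dot V\le-c_2V^2$ whenever $V\ge E_0$, for some $c_2>0$. Every solution with $s=s_0$ therefore satisfies $V\le E_0$ after the time $t_1:=1/(c_2E_0)$. Take the parameters from part (i) for this $E_0$, and increase $\tau$ by $t_1$. The proof of (i) then applies to almost every initial state. ∎

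**Remark 3.** The range $d_c$ may be chosen arbitrarily close to $r$, so Theorem 4 covers every formation $q^*\in\mathcal F$. Its parameters depend on the agent models and are obtained by compactness. In contrast, condition (4) is explicit and does not involve the agent models.

### B. Gridlock of Rotated and Scaled Controls

The avoidance rule in [1, Alg. 2] either stops an agent or rotates its BCB control vector by less than $90^\circ$. Under any such rule, $\langle q,Lq\rangle$ is nonincreasing. This property alone rules out almost global convergence.

**Proposition 1.** *Let $n=3$ and let $q^*$ be equilateral. There is a nonempty open subset of $\mathcal F$ from which no continuous motion that keeps all $d_{ij}\ge r$ and keeps $\langle q,Lq\rangle$ nonincreasing approaches the desired shape, at any size.*

*Proof.* By symmetry, take $q^*=(1,\omega,\omega^2)$ with $\omega=e^{2\pi\iota/3}$. The matrix $L$ has rank one, so $\langle q,Lq\rangle$ is a positive multiple of $U:=|q_1+\omega q_2+\omega^2q_3|^2$. For a clockwise triangle of area $\mathcal A$, expansion gives

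$$
U=\tfrac12(d_{12}^2+d_{23}^2+d_{13}^2)+2\sqrt3\,\mathcal A .
$$

Triangles with sides in $[r,1.1r]$ are acute, so by Heron's formula their area increases with each side. On the clockwise triangles in this family, $U\ge3r^2$, and $U\ge3.105r^2$ if some side equals $1.1r$.

The clockwise triangles with sides in $(r,1.1r)$ and $U<3.1r^2$ form a nonempty open set. A motion as in the statement that starts there never reaches a side of length $1.1r$. It therefore remains clockwise and satisfies $U\ge3r^2$ forever. ∎

### C. Necessity of an Exceptional Set

The following instance of a familiar topological obstruction [7], [18] shows that "almost every" cannot be replaced by "every" in Theorem 1, even with centralized feedback.

**Proposition 2.** *Consider a possibly time-varying system on $\mathcal F$ whose solutions are unique, exist for all $t\ge0$, and depend continuously on the initial state. If $\mathcal T$ is uniformly stable, then some solution does not approach $\mathcal T$.*

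*Proof.* The ratio $(q_3-q_1)/(q_2-q_1)$ is nonzero on $\mathcal F$ and constant on $\mathcal T$. Take a loop in $\mathcal F$ along which agent 3 circles agent 1 once while the other agents stay fixed far away. The ratio has winding number one along this loop. If every solution approached $\mathcal T$, uniform stability and compactness would bring the whole loop arbitrarily close to $\mathcal T$ at some finite time. The winding number would then be zero. This is impossible, because the flow is a homotopy within $\mathcal F$. ∎

## VII. Concluding Remarks and Future Work

On a fixed graph with a symmetric BCB gain matrix, collision avoidance and almost global convergence can be obtained together without communication or a common orientation. A barrier and one spring suffice when the spacing satisfies (4), for each of the agent models in Sections III–V. Tighter formations can be reached with a timer on two agents, subject to the energy bound or the unlimited speed required in Theorem 4.

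The bound (4) is conservative for large teams, and we do not claim that it is optimal. We have not bounded the time spent near a saddle. Our results also do not cover measurement noise, switching graphs, or a drive that is both saturated and lagged. It remains open whether a memoryless law can reach every collision-free formation under Assumptions 1 and 2, and whether the steering motion can be made to die out while keeping almost global convergence.

## References

[1] K. Fathian, S. Safaoui, T. H. Summers, and N. R. Gans, "Robust distributed planar formation control for higher-order holonomic and nonholonomic agents," arXiv:1807.11058.

[2] Z. Lin, L. Wang, Z. Han, and M. Fu, "Distributed formation control of multi-agent systems using complex Laplacian," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] S. Zhao, D. V. Dimarogonas, Z. Sun, and D. Bauso, "A general approach to coordination control of mobile agents with motion constraints," *IEEE Trans. Autom. Control*, vol. 63, 2018.

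[4] P. C. Lusk, X. Cai, S. Wadhwania, A. Paris, K. Fathian, and J. P. How, "A distributed pipeline for scalable, deconflicted formation flying," arXiv:2003.01851.

[5] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, vol. 33, 2017.

[6] J. Grover, C. Liu, and K. Sycara, "Deadlock analysis and resolution in multi-robot systems," arXiv:1911.09146.

[7] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[8] S. Paternain, D. E. Koditschek, and A. Ribeiro, "Navigation functions for convex potentials in a space with convex obstacles," arXiv:1605.00638.

[9] H. G. Tanner and A. Kumar, "Formation stabilization of multiple agents using decentralized navigation functions," in *Robotics: Science and Systems I*, 2005.

[10] D. V. Dimarogonas and K. J. Kyriakopoulos, "Decentralized navigation functions for multiple robotic agents with limited sensing capabilities," *J. Intell. Robot. Syst.*, vol. 48, 2007.

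[11] F. Mehdifar, C. Bechlioulis, J. Hendrickx, and D. Dimarogonas, "2-D directed formation control based on bipolar coordinates," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] J. Zhao, Y. Wu, and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595.

[13] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932.

[14] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.

[15] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[16] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," in *Proc. ITCS*, 2017.

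[17] Z. Lin, B. Francis, and M. Maggiore, "Necessary and sufficient graphical conditions for formation control of unicycles," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[18] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.
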